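# SCATTERED FOURIER SUMS OF POLYNOMIAL BANDWIDTH IN SUBQUADRATIC TIME, AND INTEGER PERMANENTS IN TIME $2^{(1-\varepsilon)n}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recovery algorithm of Gilbert, Strauss, Tropp, and Vershynin for Compressed Sensing repeatedly applies an $m\times m$ submatrix of the $d$-point Fourier matrix whose rows and columns follow no pattern. Those authors knew of no nontrivial way to do so. Once $d\ge m^2$, the fast Fourier transform is slower than direct summation.

This paper gives a deterministic subquadratic algorithm for a wider class of matrices: entrywise products of $\mathrm O(\log m)$ integer matrices of bounded rank, each given in factored form. For every fixed $c$ there is a $\delta>0$ with the first two properties below.

1. If $d\le m^c$, every $m\times m$ submatrix of the $d$-point Fourier matrix can be applied to a vector, to $b$ bits, in time $m^{2-\delta}\operatorname{poly}(b)$.
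2. A polynomial with $m$ terms and degree below $m^c$ can be evaluated at $m$ arbitrary points modulo $N$ in time $m^{2-\delta}\operatorname{polylog}(N)$.
3. The permanent of an $n\times n$ matrix of $b$-bit integers can be computed exactly in time $2^{(1-\varepsilon)n}\operatorname{poly}(b)$, where $\varepsilon>0$ is an absolute constant.
4. Under the Strong Exponential Time Hypothesis, the saving $\delta$ in (1) must tend to zero as $c$ grows.

All running times count bit operations. The savings in the exponents are very small, and the algorithms are not practical.

*Key words and phrases.* Chinese remaindering, matrix rigidity, multipoint evaluation, nonuniform Fourier transform, permanent, row tensor product.

## 1. Introduction

A recovery algorithm that runs in sublinear time cannot write down a whole signal. It keeps a short list of spikes, measures that list, and subtracts the result from the sketch. With Fourier measurements, this step calls for the sums

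$$y_i=\sum_{k=1}^m x_k\,\mathrm e^{-2\pi\mathrm i\,t_i\omega_k/d},\qquad i=1,\dots,m. \tag{1.1}$$

The rows $t_i$ are drawn at random, and the columns $\omega_k$ are dictated by the signal. We call (1.1) a *scattered Fourier sum* of *bandwidth* $d$.

There are two familiar methods. The fast Fourier transform takes about $d\log d$ operations, and direct summation takes $m^2$. The HHS Pursuit algorithm of Gilbert, Strauss, Tropp, and Vershynin uses direct summation and has quadratic running time. A footnote records that its authors knew nothing better for this step [GSTV07, footnote 3].

The same obstacle appears far from signal processing. Evaluating a sparse polynomial at many points is a sum of this kind. So is Ryser's formula for the permanent, after its $2^n$ terms are arranged in a square array. In each case an entry of the array is a product of logarithmically many simple factors. We show that this structure alone is enough to beat direct summation by a power of $m$.

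**1.1. Desiderata for scattered sums.** We ask for an algorithm with four properties.

1. It accepts arbitrary rows and columns.
2. It saves a fixed power of $m$ whenever $d$ is bounded by a fixed power of $m$.
3. The power saved does not depend on the precision.
4. It is deterministic, and its running time includes all preprocessing.

**1.2. Our results.** Logarithms are binary, and time means bit operations on a random access machine. A *product matrix* of size $m$, length $n$, and width $r$ is an $m\times m$ matrix with entries

$$\boldsymbol K(i,k)=\prod_{j=1}^n\langle \boldsymbol u_{ij},\boldsymbol v_{kj}\rangle .$$

The *factor vectors* $\boldsymbol u_{ij}$ and $\boldsymbol v_{kj}$ have $r$ coordinates, and the pairing is bilinear. The matrix is always specified by its factor vectors.

**Theorem 1.** *Fix integers $c,r\ge2$. There are a number $\delta>0$ and a deterministic algorithm with the following property. Let $\boldsymbol K$ be a product matrix of size $m$, length at most $c\log m$, and width $r$. Suppose that its factor vectors and a vector $\boldsymbol x$ have integer coordinates of magnitude at most $2^b$, where $b\ge2$. Then the algorithm computes $\boldsymbol K\boldsymbol x$ exactly in time*

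$$\mathrm O\big(m^{2-\delta}\,b\operatorname{polylog}(b)\big).$$

*One can take $\delta=\Omega((cr)^{-10})$. The constant in the running time depends on $c$ and $r$.*

Our first corollary meets the four desiderata.

**Corollary 2.** *For each positive integer $c$ there is a $\delta>0$ for which the following products can be computed deterministically, with error at most $2^{-b}$ per component, in time $m^{2-\delta}\operatorname{poly}(b)$. The vector $\boldsymbol x\in\mathbb C^m$ satisfies $\|\boldsymbol x\|_\infty\le1$, and numerical inputs have $b$ bits after the binary point.*

1. *The product of $\boldsymbol x$ with any $m\times m$ submatrix of the Fourier matrix of a group $\mathbb Z_{d_1}\times\dots\times\mathbb Z_{d_s}$ of order at most $m^c$. This includes (1.1) with $d\le m^c$.*
2. *The product of $\boldsymbol x$ with the matrix $(\mathrm e^{-2\pi\mathrm i t_i\omega_k})$, for real nodes with $|t_i|\le m^c$ and $|\omega_k|\le1$.*

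In particular, the Fourier products in the encoding and estimation steps of HHS Pursuit take subquadratic time when $d\le m^c$ and the precision is polylogarithmic. The measurements need no change.

**Corollary 3.** *For each positive integer $c$ there is a $\delta>0$ with the following property. Let $f$ be a polynomial over $\mathbb Z/N\mathbb Z$ with $m$ terms and with degree less than $d_l$ in its $l$th variable, where $d_l\ge 2$ and $\prod_l d_l\le m^c$. Then $f$ can be evaluated at any $m$ points deterministically in time $m^{2-\delta}\operatorname{polylog}(N)$.*

The last corollary lowers the base of the exponential in Ryser's 1963 algorithm [Rys63].

**Corollary 4.** *There is an absolute constant $\varepsilon>0$ such that the permanent of every $n\times n$ matrix of $b$-bit integers, or of $b$-bit Gaussian integers, can be computed exactly and deterministically in time $2^{(1-\varepsilon)n}\operatorname{poly}(b)$. In particular, the perfect matchings of a bipartite graph with $n$ vertices on each side can be counted in time $\mathrm O(2^{(1-\varepsilon)n})$.*

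The proof gives $\varepsilon=10^{-32}$, which we have not tried to optimize, and it uses exponential space. It manipulates the digits of the input, so it does not yield small arithmetic circuits for the permanent.

**1.3. Product matrices.** Let $\boldsymbol U_j$ and $\boldsymbol V_j$ be the $r\times m$ matrices with columns $\boldsymbol u_{ij}$ and $\boldsymbol v_{kj}$. In terms of the row tensor product of [GSTV07],

$$\boldsymbol K=(\boldsymbol U_1\otimes_{\rm row}\dots\otimes_{\rm row}\boldsymbol U_n)^T(\boldsymbol V_1\otimes_{\rm row}\dots\otimes_{\rm row}\boldsymbol V_n).$$

This factorization has inner dimension $r^n$, so it is of no direct use when $n\ge\log m$. We work instead on the *height* of the instance, which is the size of its largest coordinate.

Repeated Chinese remaindering lowers the height to a constant $H$. The price is a factor of about $2^{n\log H/\sqrt H}$ in the number of instances. At height $H$, we show that $\boldsymbol K$ is congruent to a low-rank matrix plus a sparse matrix, modulo enough prime powers to determine the answer. This saves a factor $2^{n/\operatorname{polylog}(H)}$. When $H$ is a large constant, the saving exceeds the price.

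**1.4. Optimality of the range.** The Strong Exponential Time Hypothesis (SETH) asserts that no $\varepsilon>0$ permits $k$-SAT on $n$ variables to be solved in time $\mathrm O(2^{(1-\varepsilon)n})$ for every $k$. It implies that some restriction on the bandwidth is necessary.

**Proposition 5.** *Assume SETH. For every $\delta>0$ there is a $c$ for which no deterministic algorithm does the following in time $\mathrm O(m^{2-\delta})$: given a power of two $d\le m^c$, an $m\times m$ submatrix of the $d$-point Fourier matrix, and $\boldsymbol x$ with $\|\boldsymbol x\|_\infty\le1$, compute (1.1) with error at most $m^{-3}$ per component.*

Thus every polynomial bandwidth admits a power saving, while under SETH no single saving serves them all. We do not determine the best dependence of $\delta$ on $c$.

**1.5. Related work.** Nonuniform fast Fourier transforms [DR93, Bey95] interpolate to a regular grid. Their cost is nearly linear in $m+d$, so they give no improvement when $d\ge m^2$. Sparse Fourier transforms, such as [HIKP12, CL26], address a different problem, in which the algorithm chooses its own sample points. Fast multivariate multipoint evaluation [KU11, BGG+22, GHH+23] has cost nearly linear in the number of coefficients of a *dense* polynomial. We know of no earlier power saving in Corollaries 2 and 3 for general $c$.

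For permanents of general integer matrices, Björklund, Kaski, and Williams obtained time $2^{n-\Omega(\sqrt{n/\log\log n})}$ [BKW19]. The best earlier bound known to us is $2^{n-\Omega(\sqrt n)}$, due to Li [Li23]. Exponential savings were known for sparse matrices [SW05], over fixed finite rings [BW19], and under the asymptotic rank conjecture [BKKN25]. The closest work is by Björklund, Husfeldt, and Lyckberg [BHL17]. They compute the permanent modulo $p^\ell$ faster than Ryser when $\ell<n/p$, and they apply Chinese remaindering when the permanent is small. Our small-height step allows $\ell$ to be much larger than $n/p$.

Two of our tools are borrowed.

- Reducing modulo small primes, lifting to the integers, and repeating is the method of Kedlaya and Umans [KU11]. Its combination with prime powers and truncated expansions appears in [BGG+22].
- Estimating a count from a sample and then interpolating near the estimate is the device of Alman and Williams [AW15]. They also used interpolation on a window to write the Walsh matrix as low rank plus sparse [AW17]. See [DL20, Alm21] for related decompositions of Fourier matrices and Kronecker products.

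When the coordinates come from a fixed finite set, as they do for Walsh matrices, subquadratic algorithms follow from the polynomial method [AW15, CW16]. We claim no novelty in that case. The new point is a saving that decays only polylogarithmically with the height, which is strong enough to pay for the descent from arbitrary height.

**1.6. Roadmap.** Section 2 defines the matrices that the algorithm builds, and Section 3 presents the algorithm. Section 4 derives Theorem 1 from two lemmas, one for large heights and one for small heights. Appendix A proves the corollaries. Appendices B and C prove the two lemmas, and Appendix D proves Proposition 5.

## 2. The Matrices

Fix $c,r\ge2$. In this section $n=c\log m$, and the factors are indexed by $j\in\mathbb Z_n$. The notation $\mathrm O^*(\cdot)$ hides polynomials in $n$ and constants that depend on $c$ and $r$.

Scalar operations on $m\times m$ matrices act entry by entry. In particular, $\circ$ and $\prod$ denote entrywise products. Thus $\boldsymbol K=\prod_j\boldsymbol K_j$, where $\boldsymbol K_j(i,k)=\langle\boldsymbol u_{ij},\boldsymbol v_{kj}\rangle$.

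We need two standard estimates. For $0<\eta\le1$,

$$\#\{S\subset\mathbb Z_n:|S|\le\eta n\}\le\eta^{-\eta n}(1+\eta)^n\le(\mathrm e/\eta)^{\eta n}. \tag{2.1}$$

Rosser and Schoenfeld [RS62] show that $\sum_{p\le P}\ln p>P(1-1/\ln P)$ for $P\ge41$, where $p$ runs over primes. Hence

$$\prod_{p\le P}p\ge2^P\qquad\text{for }P\ge41. \tag{2.2}$$

**2.1. Standard instances.** A *standard instance of height $H$* consists of a product matrix whose factor vectors lie in $\{1,\dots,H\}^r$ and a vector $\boldsymbol x\in\{0,1\}^m$. To *solve* it is to compute $\boldsymbol K\boldsymbol x$ exactly.

Given a prime $p$, let $\bar{\boldsymbol u}_{ij}$ and $\bar{\boldsymbol v}_{kj}$ be the vectors in $\{1,\dots,p\}^r$ that are congruent to the factor vectors modulo $p$.

**Lemma 6** (Truncation)**.** *Let $q\ge4r$ be an integer, and put $\ell=\lfloor3n/q\rfloor+1$. For a standard instance of height $2^q$, the vector $\boldsymbol K\boldsymbol x$ is determined by its residues modulo $p^\ell$ for the primes $p\le q^2$. Moreover, if integer matrices $\boldsymbol Z_j$ satisfy $\boldsymbol Z_j\equiv\boldsymbol K_j\pmod p$, then*

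$$\boldsymbol K\equiv\sum_{|S|<\ell}\ \prod_{j\in S}(\boldsymbol K_j-\boldsymbol Z_j)\circ\prod_{j\notin S}\boldsymbol Z_j\pmod{p^\ell}. \tag{2.3}$$

*Proof.* The components of $\boldsymbol K\boldsymbol x$ are nonnegative and at most $m(r4^q)^n\le(2r4^q)^n\le2^{3qn}$. By (2.2), the product of the moduli is at least $2^{q^2\ell}>2^{3qn}$. This gives the first claim.

For the second, expand $\prod_j(\boldsymbol Z_j+(\boldsymbol K_j-\boldsymbol Z_j))$. The term indexed by $S$ is divisible by $p^{|S|}$. □

**2.2. The terminal height.** Let $q_0\ge2$ be the least power of two such that $q_0\ge40cr\log q_0$. Then $q_0\ge2048$ and $q_0=\mathrm O(cr\log(cr))$. For $c=r=2$, we have $q_0=2048$. This choice ensures that

$$q_0^{\,20rn/q_0}\le2^{n/(2c)}=\sqrt m. \tag{2.4}$$

We also put $q_*=2^{q_0/2}$. The rest of this section concerns an instance of height $2^{q_0}$, a prime $p\le q_0^2$, and the exponent $\ell=\lfloor3n/q_0\rfloor+1$.

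**2.3. The coarse and fine matrices.** Let $\boldsymbol R_j$ be the matrix with entries in $\{1,\dots,p\}$ that is congruent to $\boldsymbol K_j$ modulo $p$. Its $(i,k)$ entry depends only on $\bar{\boldsymbol u}_{ij}$ and $\bar{\boldsymbol v}_{kj}$. Define the *coarse matrix* and the *fine matrix* by

$$\boldsymbol C=\prod_j\boldsymbol R_j,\qquad \boldsymbol F=\sum_{|S|<\ell}\ \prod_{j\in S}\left(\frac{\boldsymbol K_j}{\boldsymbol R_j}-1\right).$$

The division takes place in $\mathbb Q$. The product $\boldsymbol C\circ\boldsymbol F$ is the right-hand side of (2.3) with $\boldsymbol Z_j=\boldsymbol R_j$. It is therefore an integer matrix, and

$$\boldsymbol K\equiv\boldsymbol C\circ\boldsymbol F\pmod{p^\ell}. \tag{2.5}$$

**2.4. The interpolation matrix.** For $a\in\{1,\dots,p\}$ and $T\subset\mathbb Z_n$, define

$$\boldsymbol N_a^T(i,k)=\#\{j\in T:\boldsymbol R_j(i,k)=a\}.$$

We omit the superscript when $T=\mathbb Z_n$. The coarse matrix is a function of these counts, since $\boldsymbol C=\prod_a a^{\boldsymbol N_a}$.

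Put $\gamma=q_0^{-3}$ and $h=\lfloor\gamma n\rfloor$. We assume $h\ge1$, since otherwise $m$ is bounded and direct summation suffices. A *sample* is a set $T\subset\mathbb Z_n$ of size $h$. Each sample proposes a lower bound for each count:

$$\boldsymbol L_a=\max\left\{0,\ \left\lceil\frac nh\boldsymbol N_a^T-\frac{\gamma n}2\right\rceil\right\}.$$

The *interpolation matrix* of the sample is $\boldsymbol G=\prod_{a=1}^p\boldsymbol G_a$, where

$$\boldsymbol G_a=a^{\boldsymbol L_a}\circ\sum_{s=0}^h\binom{\boldsymbol N_a-\boldsymbol L_a}{s}(a-1)^s. \tag{2.6}$$

Here $0^0=1$, and a binomial coefficient is read as a polynomial in its upper argument.

**2.5. Exceptional entries.** To find the entries where a sample may mislead us, we compare it with its cyclic shifts. For $\tau\in\mathbb Z_n$, let

$$E_\tau(T)=\left\{(i,k):\ \big|\boldsymbol N_a^{T+\tau}(i,k)-\boldsymbol N_a^T(i,k)\big|>\gamma h/2\ \text{ for some }a\right\}.$$

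An entry is *exceptional* if it belongs to $E(T)=\bigcup_\tau E_\tau(T)$. We will see that $\boldsymbol G$ agrees with $\boldsymbol C$ at all other entries.

## 3. The Descent Algorithm

The algorithm is recursive. At large height, it uses (2.3) to trade one instance for many instances of much smaller height. At the terminal height, it uses the splitting

$$\boldsymbol C\circ\boldsymbol F=\boldsymbol G\circ\boldsymbol F+(\boldsymbol C-\boldsymbol G)\circ\boldsymbol F. \tag{3.1}$$

The first term has low rank, and the second is sparse.

```
Algorithm: Descent

Input:   A standard instance (K, x) of height H
Output:  The integer vector Kx

If H > 2^(q0) {                                          (Case 1)
    Set q = max{ceil(log H), q*} and l = floor(3n/q) + 1
    For each prime p <= q^2 {
        Expand (2.3) into standard instances of height q^2
        Solve them recursively, and assemble Kx modulo p^l
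    }
} Else {                                                 (Case 2)
    Set q = q0 and l = floor(3n/q) + 1
    For each prime p <= q^2 {
        Find a sample with few exceptional entries, and list them
        Apply G o F to x through a low-rank factorization
        Apply (C - G) o F to x, one exceptional entry at a time
        Add the two vectors, and reduce modulo p^l
    }
}
Combine the residues by Chinese remaindering
```

FIGURE 1. Pseudocode for the Descent algorithm.

**3.1. Comparison of the two cases.** Both cases start from the same expansion, but they pay for it differently. In Case 1, every term becomes a separate subproblem, so the number of terms multiplies the whole running time. In Case 2, the number of terms affects only the low-rank part, where there is ample room. The sparse part needs only individual entries of $\boldsymbol F$, and each of these takes time polynomial in $n$.

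**3.2. Implementation.** The algorithm uses sorting and exact rational arithmetic. It does not use fast matrix multiplication. The sample is found by exhaustive search, which is affordable because there are at most $\sqrt m$ samples.

## 4. Top-Level Analysis of the Recursion

The analysis comes down to the following bound.

**Theorem 7.** *The Descent algorithm solves a standard instance of height $H\ge4$ in time*

$$\mathrm O^*\big(m^2\,2^{-n/(16q_0^9)}\operatorname{polylog}(H)\big).$$

We first deduce Theorem 1. Make $m$ a power of two by repeating rows and adding columns of weight zero. Then add factors equal to one until $n=c\log m$.

The components of $\boldsymbol K\boldsymbol x$ have magnitude at most $Y=m2^b(r4^b)^n$. Put $P=\max\{41,\lceil\log(2Y+1)\rceil\}$, so that $P=\mathrm O(nb)$. By (2.2), it suffices to compute $\boldsymbol K\boldsymbol x$ modulo each prime $p\le P$.

For each such prime, replace the coordinates of the factor vectors and of $\boldsymbol x$ by their representatives in $\{1,\dots,p\}$. Split the new $\boldsymbol x$ into binary digits. In all, we obtain $\mathrm O(P\log P)$ standard instances of height $P$. Simultaneous reduction and Chinese remaindering take time $P\operatorname{polylog}(P)$ per input or output number [GG13, Ch. 10]. Since $2^n=m^c$, Theorem 7 yields Theorem 1 with

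$$\delta=\frac{c}{32\,q_0^9}. \tag{4.1}$$

We have given up half of the saving to absorb the polynomial in $n$. The bound on $q_0$ shows that $\delta=\Omega((cr)^{-10})$.

**4.1. The proof.** Appendices B and C establish one lemma for each case.

**Lemma 8** (Large Height)**.** *Let $q\ge4r$ be an integer. A standard instance of height $2^q$ reduces to at most*

$$B(q)=q^{\,4+6n/q}$$

*standard instances of height $q^2$, with the same $m$, $n$, and $r$. The reduction takes time $B(q)\,m\operatorname{poly}(n,q)$.*

**Lemma 9** (Small Height)**.** *A standard instance of height $2^{q_0}$ can be solved in time*

$$\mathrm O^*\big(m^2\,2^{-n/(8q_0^9)}\big).$$

If $H\le2^{q_0}$, Lemma 9 already proves Theorem 7. Otherwise, the recursion uses the parameters

$$q_1=\max\{\lceil\log H\rceil,q_*\},\qquad q_{t+1}=\max\{\lceil2\log q_t\rceil,q_*\}.$$

Level $t$ lowers the height from at most $2^{q_t}$ to $q_t^2\le2^{q_{t+1}}$. The parameters decrease until they reach $q_*$. Let $I$ be the first index with $q_I=q_*$. After level $I$, the height is $q_*^2=2^{q_0}$, and Lemma 9 applies.

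We count the instances that reach this point. For $t+1<I$,

$$q_{t+1}=\lceil2\log q_t\rceil\le\sqrt{q_t}.$$

It follows that $q_1q_2\cdots q_I\le q_1^3$.

The function $\varphi(q)=(\log q)/q$ is decreasing for $q\ge4$, where it also satisfies $\varphi(q^2)\le\varphi(q)/2$. Hence $\varphi(q_t)\le\varphi(q_{t+1})/2$ for $t+1<I$. The last two terms of the sequence $\varphi(q_t)$ are at most $\varphi(q_*)$ each. Therefore,

$$6\sum_{t=1}^I\varphi(q_t)\le18\,\varphi(q_*)=9q_0\,2^{-q_0/2}\le\frac1{16q_0^9},$$

where the last inequality holds because $q_0\ge2048$. The number of terminal instances is thus at most

$$\prod_{t=1}^IB(q_t)\le q_1^{12}\,2^{n/(16q_0^9)}. \tag{4.2}$$

The reductions at each level cost at most (4.2) times $m\operatorname{poly}(n,q_1)$, and there are at most $q_1$ levels. The terminal instances cost at most (4.2) times the bound in Lemma 9. Since $q_1=\mathrm O(\log H)$, both contributions are within the bound of Theorem 7. □

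## Appendix A. Proofs of the Corollaries

**A.1. Complex coordinates.** Theorem 1 extends to Gaussian integers, in time $m^{2-\delta}\operatorname{poly}(n,b)$. Choose an integer $J$ with $\mathrm O(nb)$ bits such that every component of the answer has modulus less than $J/4$. The substitution $\mathrm i\mapsto J$ defines a ring homomorphism from $\mathbb Z[\mathrm i]$ to $\mathbb Z/(J^2+1)\mathbb Z$. Apply Theorem 1 to the substituted data.

For a component $\alpha+\beta\mathrm i$, we learn $\alpha+\beta J$ modulo $J^2+1$. This determines the integer $\alpha+\beta J$, whose magnitude is less than $J^2/2$. That integer determines $\alpha$ and $\beta$ in turn.

Next, suppose that all coordinates are complex numbers of modulus at most one. Replace each by a Gaussian dyadic rational within distance $2^{-w}$, and clear denominators. A component of $\boldsymbol K\boldsymbol x$ is a sum of $mr^n$ products of $2n+1$ coordinates. It therefore changes by at most $mr^n(2n+1)4^n2^{-w}$. A choice $w=b+\mathrm O(\log m)$ makes this error smaller than $2^{-b}$.

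Below, we absorb powers of $\log m$ by decreasing $\delta$ slightly.

**A.2. Proof of Corollary 2.** If $t=\sum_jt^{(j)}2^j$ is the binary expansion of a nonnegative integer, then

$$z^t=\prod_j\big\langle(1-t^{(j)},\,t^{(j)}),\ (1,\,z^{2^j})\big\rangle. \tag{A.1}$$

An entry of the Fourier matrix is $\prod_lz_l^{t_l}$, where $z_l=\mathrm e^{-2\pi\mathrm i\omega_l/d_l}$. By (A.1), every submatrix is a product matrix of width two and length $\sum_l\lceil\log d_l\rceil\le2c\log m$. Its coordinates can be computed to $w$ bits in time $\operatorname{poly}(w,\log m)$. Section A.1 now gives the first part.

For the second part, write $t_i=t_i'+\theta_i-m^c$, where $t_i'\in[0,2m^c]$ is an integer and $0\le\theta_i<1$. Absorb the factor $\mathrm e^{2\pi\mathrm im^c\omega_k}$ into $x_k$. Taylor's theorem gives

$$\left|\mathrm e^{-2\pi\mathrm i\theta_i\omega_k}-\sum_{l<L}\frac{(-2\pi\mathrm i\theta_i)^l}{l!}\,\omega_k^l\right|\le\frac{(2\pi)^L}{L!}.$$

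The right-hand side is less than $2^{-b-1}/m$ for some $L=\mathrm O(b+\log m)$. Each term calls for one product with the matrix $(\mathrm e^{-2\pi\mathrm it_i'\omega_k})$. By (A.1), this is a product matrix of length at most $(c+2)\log m$. The coefficients that multiply these products have total modulus at most $\mathrm e^{2\pi}$, so it suffices to compute each to $b+\mathrm O(1)$ bits. □

**A.3. Proof of Corollary 3.** Index the rows by points and the columns by the monomials of $f$. Apply (A.1) to each variable, computing the powers $z^{2^j}$ modulo $N$ by repeated squaring. The evaluation matrix is then congruent modulo $N$ to an integer product matrix of width two and length at most $2c\log m$. Apply Theorem 1 to the coefficient vector and reduce modulo $N$. □

**A.4. Proof of Corollary 4.** By adjoining a $1\times1$ identity block, we may assume that $n$ is even. Ryser's formula then reads

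$$\operatorname{per}(\boldsymbol A)=\sum_{S\subset\{1,\dots,n\}}(-1)^{|S|}\prod_{j=1}^n\ \sum_{l\in S}A_{jl}.$$

Write $S=I\cup J$, where $I$ lies in the first half of the columns and $J$ in the second half. Define

$$\boldsymbol u_{Ij}=\Big(\sum_{l\in I}A_{jl},\ 1\Big),\qquad \boldsymbol v_{Jj}=\Big(1,\ \sum_{l\in J}A_{jl}\Big),\qquad x_J=(-1)^{|J|}.$$

These vectors specify a product matrix $\boldsymbol K$ of size $m=2^{n/2}$, length $2\log m$, and width two. Its coordinates have $b+\mathrm O(\log n)$ bits, and

$$\operatorname{per}(\boldsymbol A)=\sum_I(-1)^{|I|}(\boldsymbol K\boldsymbol x)_I.$$

Apply Theorem 1, using Section A.1 for Gaussian integers. Here $c=r=2$ and $q_0=2^{11}$, so (4.1) gives $\delta=2^{-103}$. The running time is $2^{(1-2^{-104})n}\operatorname{poly}(n,b)$, and $2^{-104}>10^{-32}$. □

## Appendix B. Case 1: Large Height

We prove Lemma 8. Put $\eta=3/q$ and $\ell=\lfloor\eta n\rfloor+1$. By Lemma 6, it suffices to compute $\boldsymbol K\boldsymbol x$ modulo $p^\ell$ for each prime $p\le q^2$.

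**B.1. Expansion.** Fix $p$, and use (2.3) with $\boldsymbol Z_j(i,k)=\langle\bar{\boldsymbol u}_{ij},\bar{\boldsymbol v}_{kj}\rangle$. Each difference is a pairing of vectors with $2r$ coordinates:

$$(\boldsymbol K_j-\boldsymbol Z_j)(i,k)=\big\langle(\boldsymbol u_{ij},-\bar{\boldsymbol u}_{ij}),\ (\boldsymbol v_{kj},\bar{\boldsymbol v}_{kj})\big\rangle.$$

Multiplying out, we find

$$\prod_{j\in S}(\boldsymbol K_j-\boldsymbol Z_j)(i,k)=\sum_{\sigma:S\to\{1,\dots,2r\}}\alpha_i^\sigma\,\beta_k^\sigma,$$

where $\alpha_i^\sigma$ and $\beta_k^\sigma$ are the products of the coordinates selected by $\sigma$.

Let $w_k^\sigma\in\{0,\dots,p^\ell-1\}$ be the residue of $\beta_k^\sigma x_k$. Then

$$(\boldsymbol K\boldsymbol x)_i\equiv\sum_{|S|<\ell}\ \sum_\sigma\alpha_i^\sigma\Bigg[\Big(\prod_{j\notin S}\boldsymbol Z_j\Big)\boldsymbol w^\sigma\Bigg]_i\pmod{p^\ell}. \tag{B.1}$$

**B.2. Lifting.** We compute the bracket in (B.1) exactly over the integers. Take the factor vectors $\bar{\boldsymbol u}_{ij},\bar{\boldsymbol v}_{kj}$ for $j\notin S$, and take vectors of ones for $j\in S$. They define the product matrix $r^{|S|}\prod_{j\notin S}\boldsymbol Z_j$, which has length $n$ and height $q^2$.

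Split $\boldsymbol w^\sigma$ into binary digits. This gives at most $\ell p$ standard instances. Recombine their solutions and divide by $r^{|S|}$ to obtain the bracket.

**B.3. Counting.** We have $\sum_{p\le q^2}p\le q^4$ and $\ell\le2^{\ell-1}\le2^{\eta n}$. By (2.1), the number of instances is at most

$$q^4\cdot2^{\eta n}\cdot(2r)^{\eta n}(\mathrm e/\eta)^{\eta n}=q^4\left(\frac{4\mathrm erq}3\right)^{3n/q}\le q^{\,4+6n/q}.$$

The last step uses $q\ge4r$. All the numbers involved have $\operatorname{poly}(n,q)$ bits. Thus it takes time $m\operatorname{poly}(n,q)$ to write down each instance and to add its contribution to (B.1). The final Chinese remaindering obeys the same bound. □

## Appendix C. Case 2: Small Height

We prove Lemma 9. Abbreviate $q=q_0$, and fix a prime $p\le q^2$. The height and the prime are bounded in terms of $c$ and $r$. Every number below is a rational with denominator dividing $(p!)^n$ and with $\operatorname{poly}(n)$ bits. Each arithmetic operation therefore takes time $\mathrm O^*(1)$.

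**C.1. Interpolation.** We first check that the interpolation matrix is correct where it should be.

**Lemma 10.** *For every sample $T$, the matrices $\boldsymbol G$ and $\boldsymbol C$ agree outside $E(T)$.*

*Proof.* Fix an entry outside $E(T)$, and suppress it from the notation. Every $j\in\mathbb Z_n$ belongs to exactly $h$ of the $n$ shifts of $T$. So the average of $N_a^{T+\tau}$ over $\tau$ equals $(h/n)N_a$. Every term of this average is within $\gamma h/2$ of $N_a^T$. Consequently,

$$\left|N_a-\frac nhN_a^T\right|\le\frac{\gamma n}2.$$

Since $N_a$ is a nonnegative integer, it follows that $0\le N_a-L_a\le\lfloor\gamma n\rfloor=h$. The sum in (2.6) is therefore the full binomial expansion of $a^{N_a-L_a}$. Thus $G_a=a^{N_a}$ for every $a$. □

**C.2. Identification.** Next we find a sample with few exceptional entries.

**Lemma 11.** *In time $\mathrm O^*(m^{3/2}+m^22^{-n/(8q^9)})$, one can find a sample $T$ and list $E(T)$. The list has $\mathrm O^*(m^22^{-n/(8q^9)})$ entries.*

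*Proof.* Draw $T$ uniformly from the subsets of size $h$. Each shift $T+\tau$ is also uniform. Fix an entry and a value $a$. Hoeffding's inequality for sampling without replacement [Hoe63] states that

$$\mathbb P\left\{\left|N_a^{T}-\frac hnN_a\right|\ge\lambda h\right\}\le2\mathrm e^{-2\lambda^2h}.$$

Use it with $\lambda=\gamma/4$ for both $T$ and $T+\tau$. Summing over entries, values, and shifts yields

$$\mathbb E\sum_\tau|E_\tau(T)|\le4np\,m^2\mathrm e^{-\gamma^2h/8}\le8np\,m^2\,2^{-n/(8q^9)}. \tag{C.1}$$

The second inequality uses $h\ge\gamma n-1$ and $\gamma=q^{-3}$.

We now search for the sample that minimizes $\sum_\tau|E_\tau(T)|$. Fix $T$ and $\tau$, and let $W=T\cup(T+\tau)$. Label row $i$ by $(\bar{\boldsymbol u}_{ij})_{j\in W}$, and label column $k$ by $(\bar{\boldsymbol v}_{kj})_{j\in W}$. The two labels decide whether $(i,k)\in E_\tau(T)$. By (2.4), the number of pairs of labels is at most

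$$p^{4rh}\le q^{8rn/q^3}\le\sqrt m.$$

Sort the rows and the columns by label. Then $|E_\tau(T)|$ is a sum of products of class sizes, which can be computed in time $\mathrm O^*(m)$.

By (2.1) and (2.4), the number of samples is at most $q^{4n/q^3}\le\sqrt m$. So the search takes time $\mathrm O^*(m^{3/2})$, and the best sample satisfies the bound in (C.1). For that sample, enumerate each $E_\tau(T)$ from its pairs of classes, and remove duplicates by sorting. □

**C.3. The low-rank part.** A *factorization of rank $R$* is a list of at most $R$ pairs of vectors whose outer products sum to the matrix. We use three rules to build factorizations.

1. For a sum of matrices, concatenate the lists. The ranks add.
2. For an entrywise product, multiply the vectors entrywise in all combinations. The ranks multiply.
3. Suppose that entry $(i,k)$ depends on $i$ only through a label with $R$ possible values. Pair the indicator of each label with the corresponding row. The rank is $R$.

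In each use of the third rule, an entry can be computed from the label and $k$ in time $\mathrm O^*(1)$. Each rule then takes time $\mathrm O^*(m)$ per pair of vectors that it produces.

**Lemma 12.** *For every sample, a factorization of $\boldsymbol G\circ\boldsymbol F$ of rank $\sqrt m$ can be computed in time $\mathrm O^*(m^{3/2})$.*

*Proof.* Begin with the fine matrix. The matrix $\boldsymbol K_j$ has a factorization of rank $r$. By the third rule, $1/\boldsymbol R_j$ has one of rank $p^r$. Hence $\boldsymbol K_j/\boldsymbol R_j-1$ has one of rank $rp^r+1\le p^{2r}\le q^{4r}$.

The sets $S$ in the definition of $\boldsymbol F$ have size at most $3n/q$. By (2.1), we obtain a factorization of $\boldsymbol F$ of rank

$$(\mathrm eq/3)^{3n/q}\,q^{12rn/q}\le q^{(12r+3)n/q}. \tag{C.2}$$

Turn to $\boldsymbol G_a$. Insert Vandermonde's identity

$$\binom{N-L}s=\sum_{t=0}^s\binom Nt\binom{-L}{s-t}$$

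into (2.6). Observe that $\binom{\boldsymbol N_a}t$ counts the sets of $t$ indices $j$ at which $\boldsymbol R_j=a$. We reach

$$\boldsymbol G_a=\sum_{|S|\le h}g_{|S|}(\boldsymbol L_a)\circ\prod_{j\in S}\mathbf 1[\boldsymbol R_j=a],\qquad\text{where}\quad g_t(L)=a^L\sum_{s=t}^h\binom{-L}{s-t}(a-1)^s.$$

The term indexed by $S$ depends on row $i$ only through $(\bar{\boldsymbol u}_{ij})_{j\in S\cup T}$. This label has at most $p^{2rh}$ values. By (2.1), we obtain a factorization of $\boldsymbol G_a$ of rank

$$(\mathrm e/\gamma)^{\gamma n}p^{2r\gamma n}\le q^{(4r+4)n/q^3}.$$

There are at most $q^2$ values of $a$, so $\boldsymbol G$ has a factorization of rank $q^{(4r+4)n/q}$. Combine it with (C.2). Since $r\ge2$, the resulting rank is at most

$$q^{(16r+7)n/q}\le q^{20rn/q}\le\sqrt m,$$

by (2.4). □

**C.4. The sparse part.** Any one entry of $(\boldsymbol C-\boldsymbol G)\circ\boldsymbol F$ can be computed in time $\mathrm O^*(1)$, without using a factorization. For $\boldsymbol C$ and $\boldsymbol G$, this is immediate from the definitions. The entry $\boldsymbol F(i,k)$ is the sum of the coefficients of degree less than $\ell$ in the polynomial

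$$\prod_j\left(1+\left(\frac{\boldsymbol K_j(i,k)}{\boldsymbol R_j(i,k)}-1\right)X\right),$$

which can be expanded with $\mathrm O(n^2)$ operations.

We can now finish the proof of Lemma 9. Take the sample from Lemma 11. Lemma 12 lets us compute $(\boldsymbol G\circ\boldsymbol F)\boldsymbol x$ in time $\mathrm O^*(m^{3/2})$. By Lemma 10, the matrix $(\boldsymbol C-\boldsymbol G)\circ\boldsymbol F$ is supported on $E(T)$, so it can be applied in time $\mathrm O^*(m+|E(T)|)$.

By (3.1) and (2.5), the sum of these two rational vectors is an integer vector congruent to $\boldsymbol K\boldsymbol x$ modulo $p^\ell$. Repeat for every prime $p\le q^2$, and apply Lemma 6. The total time is

$$\mathrm O^*\big(m^{3/2}+m^22^{-n/(8q^9)}\big).$$

The second term dominates, because $m^{3/2}=m^22^{-n/(2c)}$ and $q\ge c$. □

## Appendix D. The Lower Bound

We prove Proposition 5. In the Orthogonal Vectors problem, we are given $\boldsymbol a_1,\dots,\boldsymbol a_m$ and $\boldsymbol b_1,\dots,\boldsymbol b_m$ in $\{0,1\}^D$, and we must decide whether some $\langle\boldsymbol a_i,\boldsymbol b_k\rangle$ is zero.

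**Fact 13** ([Wil05, IPZ01])**.** *Assume SETH. For every $\varepsilon>0$ there is a $C\ge1$ such that Orthogonal Vectors with $D\le C\log m$ cannot be solved in time $\mathrm O(m^{2-\varepsilon})$.*

Suppose that Proposition 5 fails for some $\delta$, which we may take in $(0,1)$. For every $C\ge1$, we will solve Orthogonal Vectors in time $\mathrm O(m^{2-\delta/2})$. Throughout, $m$ is large.

**D.1. From orthogonality to Walsh sums.** Pad the vectors with zeros, and divide the coordinates into $g=\lceil(\delta/4)\log m\rceil$ groups of size $w=\lceil4C/\delta\rceil$. Let $f_\lambda(i,k)$ equal one if $\boldsymbol a_i$ and $\boldsymbol b_k$ share a one in group $\lambda$, and zero otherwise. Then

$$\mathbf 1[\langle\boldsymbol a_i,\boldsymbol b_k\rangle=0]=2^{-g}\sum_{\Lambda\subset\{1,\dots,g\}}(-1)^{\sum_{\lambda\in\Lambda}f_\lambda(i,k)}.$$

Each $f_\lambda(i,k)$ is the inner product of two 0–1 vectors of length $2^w$. The first marks the pattern of $\boldsymbol a_i$ in the group, and the second marks all patterns that meet $\boldsymbol b_k$.

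Put $n=g2^w$, so that $\log m\le n=\mathrm O(\log m)$. It now suffices to solve $2^g=\mathrm O(m^{\delta/4})$ instances of the following problem: given $\boldsymbol u_i,\boldsymbol v_k\in\{0,1\}^n$, compute the integers

$$W_i=\sum_k(-1)^{\langle\boldsymbol u_i,\boldsymbol v_k\rangle}.$$

**D.2. From Walsh sums to Fourier sums.** Choose a constant $\eta\in(0,1)$ with $(\mathrm e/\eta)^{\eta n}\le m^{\delta/4}$. Then choose a constant power of two $Q$ with $(2\pi/Q)^\eta\le1/8$. Define

$$d=2Q^n,\qquad t_i=\sum_{j=0}^{n-1}u_{ij}Q^j,\qquad \omega_k=\sum_{l=0}^{n-1}v_{kl}Q^{n-l}.$$

Then $0\le t_i,\omega_k<d$, and $m\le d\le m^c$ for a constant $c$. Modulo one,

$$\frac{t_i\omega_k}d\equiv\frac12\langle\boldsymbol u_i,\boldsymbol v_k\rangle+\sum_ju_{ij}\theta_{kj},\qquad\text{where}\quad\theta_{kj}=\frac12\sum_{l>j}v_{kl}Q^{j-l}\in[0,1/Q].$$

Put $z_{kj}=\mathrm e^{2\pi\mathrm i\theta_{kj}}-1$, so that $|z_{kj}|\le2\pi/Q$. It follows that

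$$(-1)^{\langle\boldsymbol u_i,\boldsymbol v_k\rangle}=\mathrm e^{-2\pi\mathrm it_i\omega_k/d}\sum_S\ \prod_{j\in S}u_{ij}\prod_{j\in S}z_{kj}.$$

The sets with $|S|>\eta n$ contribute at most $2^n(2\pi/Q)^{\eta n}\le4^{-n}\le m^{-2}$. Discarding them changes $W_i$ by at most $1/m$.

By (2.1), at most $m^{\delta/4}$ sets remain. Each calls for one sum of the form (1.1), with weights $\prod_{j\in S}z_{kj}$ of modulus at most one. To obtain a true submatrix, delete repeated rows, merge repeated columns, and pad with unused indices. Divide the merged weights by $2m$, and round them to $\mathrm O(\log m)$ bits.

After we undo the scaling, the assumed algorithm gives each sum with error $\mathrm O(m^{-2})$. So we know each $W_i$ to within $\mathrm O(1/m)$, and rounding recovers it exactly. We have made $\mathrm O(m^{\delta/2})$ calls, each of cost $\mathrm O(m^{2-\delta})$. This contradicts Fact 13. □
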